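# Memory lower bounds for integer resource allocation and its relaxation over trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hierarchical resource allocation: $D$ units are passed down a tree of $n$ agents, and each agent pays a convex cost on its share. Costs are accessed by evaluation, and memory is measured in words of $L=\lceil\log D\rceil$ bits. Fix $k$, let $n$ be large, and let $L$ exceed a sufficiently large multiple of $\log n$. We prove that a randomized algorithm with at most $c_kn^{1/k}$ words needs $\Omega\big(n(L/\log(nL))^{k+1}\big)$ evaluations on a tree of depth $k$. The bound holds for the integer problem and its relaxation, even when all second derivatives lie in $[1/2,3/2]$. Hence a polynomial number of evaluations on all trees requires $n^{\Omega(1)}$ words. Two algorithms match the bound up to powers of $\log(nL)$. One solves the integer problem on trees of depth $k$, for $\mathcal O(L)$-bit cost values, with $\mathcal O(k)$ words. The other solves the relaxation on every tree with $\mathcal O(kn^{1/(k+1)})$ words, for well-conditioned costs with bounded slopes and inactive state constraints.

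**Keywords:** Resource allocation; Laminar convex function; Bisection; Lower bound; Time–space trade-off

## 1. Introduction

In the integer resource allocation problem (iRAP), $D$ indivisible units are divided among $n$ agents so as to minimize a sum of convex costs. Often an agent is itself a distributor. A substation, for example, incurs a loss on the power it receives and divides that power among its feeders. The cost of such an agent is its own cost plus the optimal value of another iRAP. Repeating this composition gives an allocation problem over a tree.

Xu, Yan, Cai and Lin [1] solve the iRAP by bisecting on a price to approximate the relaxation, and then repairing the rounded solution with min-heaps. They obtain the bound $\mathcal O(n\log n+n\log D)$ and suggest applying the approach to more general problems. The bisection loop needs only a price bracket and a running sum. It extends to trees by recursion and still uses little memory, but each level multiplies the work by $\log D$. This paper asks whether any algorithm with little memory can avoid that multiplication.

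When memory is unrestricted, the complexity is well understood. Frederickson and Johnson [2] solve the iRAP in time $\mathcal O(n\log(D/n))$ for $D\ge2n$, and lower bounds are given in [2,3]. The problem over trees, known as laminar convex allocation, is solvable in polynomial time [4]. These results do not charge for memory. Trade-offs between time and memory are known for selection from an unsorted array [5,6], but that problem can be solved in polynomial time with a constant number of words.

The closest lower bounds concern general convex problems. Marsden et al. [7] showed that limited memory increases the number of queries needed for nonsmooth convex minimization; see [8] for recent improvements. Blanchard [9] used a layered construction to obtain much larger gaps for feasibility problems. Yu and Blanchard [10] proved exponential trade-offs for feasibility at high accuracy, complementing the recursive algorithms of [11]. Those problems remain hard when a full vector can be stored. Ours are separable and well conditioned, and are solved by $\mathcal O(\log D)$ gradient steps once a full vector fits in memory, so a different construction is needed.

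Our main contribution is a lower bound whose exponent grows with the depth (Theorem 1). For fixed $k$ and $\log D\gg\log n$, any algorithm with $o(n^{1/k})$ words needs $n\log^{k+1}D$ evaluations on a tree of depth $k$, up to powers of $\log(n\log D)$. For $D=2^n$, no algorithm with $n^{o(1)}$ words is polynomial on all trees. The proof adapts the encoding arguments that relate memory to pebbling in cryptography [12,13]. Forcing recomputation at every layer is a classical idea in pebbling [14]. The new ingredient is a realization of this mechanism by nearly quadratic costs of one variable.

Our second contribution is to show that the exponent and the memory threshold are correct (Theorems 2 and 3). The first algorithm is the recursive form of price bisection. The second combines recursion over blocks of variables, as in [11], with nested dissection [15].

Section 2 formulates the problem. Section 3 proves the lower bound, Section 4 gives the algorithms, and Section 5 states the resulting trade-offs. Section 6 concludes. The lemmas are proved in the Appendix.

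**Notation:** Logarithms have base two, $L=\lceil\log D\rceil$, and a *word* has $L$ bits. The Euclidean norm is $\|\cdot\|$. We assume $D\ge n\ge2$.

## 2. Preliminaries and problem formulation

### 2.1. Resource allocation over a tree

Consider a tree with root $o$ and at most $n$ other nodes, called agents. Write $\mathrm{ch}(u)$ for the set of children of $u$. The *height* of a node is the largest number of edges on a path from it down to a leaf. The *depth* of the tree is the height of $o$. With $x_o=D$, the problem is

$$\text{minimize}\quad\sum_{v\ne o}F_v(x_v)\tag{1a}$$

subject to

$$0\le x_v\le D\quad\text{for all }v,\qquad\text{(state constraints)}\tag{1b}$$

$$x_u=\sum_{v\in\mathrm{ch}(u)}x_v\quad\text{for all non-leaves }u,\qquad\text{(equality constraints)}\tag{1c}$$

$$x_v\in\mathbb Z\quad\text{for all }v.\qquad\text{(integer constraints)}\tag{1d}$$

Depth one gives the problem whose complexity is analyzed in [1]. Removing (1d) gives the *relaxation*. To *solve the relaxation* means to output every share within distance $1$ of its optimal value.

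Each algorithm below uses one of the following assumptions. The hard instances satisfy both.

**Assumption 1.** Each $F_v$ is twice continuously differentiable on $\mathbb R$, with $1/2\le F_v''\le3/2$ and $|F_v'(0)|\le D$. Removing (1b) does not change the relaxation solution.

**Assumption 2.** Each $F_v$ is convex. For a known positive integer $\gamma$, all values $\gamma F_v(0),\dots,\gamma F_v(D)$ are integers of absolute value at most $D^7$.

### 2.2. Algorithms with bounded memory

An algorithm with $S$ bits of memory has a state in $\{0,1\}^S$ and starts in a fixed state. At each step it chooses an agent $v$ and a real point $x$ as a function of the step number and the state. It receives $F_v(x)$, together with the first two derivatives where they exist, and updates its state. This is one *evaluation*.

Between evaluations the algorithm may write shares, determined by the step number and the state, to a write-only output. Each share is written once. All these rules may depend arbitrarily on the tree, $D$ and $\gamma$. Only evaluations are counted, in the worst case.

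A randomized algorithm is a distribution over deterministic algorithms. It must succeed with probability at least $2/3$ on every instance.

## 3. Lower bound

**Theorem 1.** *Let $k\ge1$, $n\ge8^k$ and $\Lambda=\log n+k\log L$, and suppose $L\ge200k\Lambda$. There is a tree of depth $k$ with at most $n$ agents for which the following holds. Suppose a randomized algorithm with*

$$S\le 2^{-10}\,n^{1/k}L/k$$

*bits solves (1), or its relaxation, on all instances satisfying Assumptions 1 and 2. Then it makes at least*

$$n\left(\frac{L}{2^{11}k\Lambda}\right)^{k+1}$$

*evaluations.*

In the construction, the price at a node is revealed in $h$ stages, and each stage needs one secret from each of $d$ children. A child's secrets are visible only near a point determined by the price inside that child's subtree. The memory cannot hold all $d$ of these points. Much of the work in the subtrees must therefore be repeated at every stage.

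### 3.1. The hard instances

Set

$$d=\lfloor n^{1/k}/4\rfloor,\quad b=2d,\quad Q=16n^4L^{2k+4},\quad K=512b^2Q,\quad h=\left\lfloor\frac{L}{4(k+1)\log Q}\right\rfloor,$$

and define decreasing scales

$$\rho_e=b^kK^{(k+1)h-e},\qquad 0\le e\le(k+1)h.$$

Since $\log Q\le6\Lambda$ and $K\le Q^2$, the hypotheses give

$$d\ge\max\{2,n^{1/k}/8\},\qquad h\ge\max\Big\{4,\frac{L}{16k\log Q}\Big\},\qquad \rho_0\le n2^{L/2}\le D/n.\tag{2}$$

In particular,

$$S\le\tfrac18\,dh\log Q.\tag{3}$$

Take the complete $b$-ary tree of depth $k$. It has at most $2b^k\le n$ agents. Fix a feasible integer vector $x^0$ that gives every leaf at least $\rho_0$ units. We describe the costs in the coordinates $y_v=x_v-x_v^0$.

**Secrets.** The root is *principal*. Each principal non-leaf has $d$ principal children, and each of these is paired with one of the other $d$ children, its *twin*. For a principal node $u$, let $C(u)$ be its set of principal children, or $\{u\}$ if $u$ is a leaf.

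A *cell* is a pair $(u,\ell)$ with $u$ principal and $1\le\ell\le h$. It contains one secret

$$s(u,\ell,v)\in\{0,\dots,Q-1\}\qquad\text{for each }v\in C(u).$$

All secrets are independent and uniform. Their number $M$ is at most $nh$. Let $\sigma(u,\ell)$ be the sum of the secrets in cell $(u,\ell)$.

**Intervals.** Let $v$ be a principal agent of height $j$, with parent $u$. It has $2h$ *positions*. For $1\le\ell\le h$, position $\ell$ belongs to cell $(v,\ell)$ and position $h+\ell$ belongs to cell $(u,\ell)$. Define

$$z_{v,\ell}=\begin{cases}-b^2\sigma(v,\ell),&j=0,\\-b\,\sigma(v,\ell),&j>0,\end{cases}\qquad z_{v,h+\ell}=\beta_u\sigma(u,\ell)-b^2s(u,\ell,v),\tag{4}$$

where $\beta_o=b$ and $\beta_u=b-1$ for $u\ne o$. Then $|z_{v,i}|\le b^2Q$. Moreover, $z_{v,i}$ is an integer linear form in the secrets of its cell, and all its coefficients are nonzero.

For $0\le i\le2h$, put

$$c_{v,i}=\sum_{r=1}^i4\rho_{jh+r}z_{v,r},\qquad I_{v,i}=[c_{v,i}-\rho_{jh+i},\ c_{v,i}+\rho_{jh+i}].\tag{5}$$

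Since $4b^2Q+1<K/2$, each $I_{v,i}$ with $i\ge1$ lies in the middle half of $I_{v,i-1}$.

**Costs.** Let $\omega(r)=10r^3-15r^4+6r^5$ and

$$\psi(t)=\begin{cases}t,&|t|\le1/2,\\ t\,\big(1-\omega(2|t|-1)\big),&1/2\le|t|\le1,\\0,&|t|\ge1.\end{cases}$$

This function is twice continuously differentiable, with $|\psi|\le1$ and $|\psi''|\le32$.

Call position $i$ of $v$ *active* if $i>h$ or $v$ is a leaf. The cell of an active position contains a secret $s$ indexed by $v$. Define the corresponding *bump*

$$B_{v,i}(y)=a_{v,i}\,\rho_{jh+i-1}\,\psi\!\left(\frac{y-c_{v,i-1}}{\rho_{jh+i-1}}\right),\qquad a_{v,i}=4b^2\rho_{jh+i}\,s.\tag{6}$$

It vanishes outside $I_{v,i-1}$ and has constant slope $a_{v,i}$ on the middle half of that interval. Let

$$g_v(y)=\begin{cases}y^2/2+\sum_{i=1}^hB_{v,i}(y),&j=0,\\(1-1/b)\,y^2/2,&j>0,\end{cases}\qquad f_v=g_v+\sum_{i=h+1}^{2h}B_{v,i}.$$

For each principal node $u$ we define recursively a subtree with costs, denoted $\mathcal M_u$.

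- Its top node has cost $g_u$, or no cost if $u=o$.
- At each principal child $v$ we place $\mathcal M_v$, with its top cost changed from $g_v$ to $f_v$.
- At the twin of $v$ we place a copy of $\mathcal M_v$, with every cost reflected by $y\mapsto-y$.

The instance is $\mathcal M_o$. The twin cancels the effect of $\mathcal M_v$ on the price at its parent without revealing $c_{v,h}$.

**Lemma 1.** *For every choice of secrets, the instance satisfies Assumptions 1 and 2, with $\gamma=2b\rho_0^5$. Problem (1) and its relaxation have the same unique solution. In it, $y_v=c_{v,2h}$ for every $v\in C(o)$.*

### 3.2. Computational complexity analysis

The cost of every agent has the form $f_v(\pm y)$ or $g_v(\pm y)$ for a principal $v$. The node $v$, the sign, and the choice between $f_v$ and $g_v$ do not depend on the secrets. We can therefore regard each evaluation as a query $(v,y)$ at a principal agent. For $1\le i\le2h$, such a query

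- *confirms* the cell of position $i$ if $y\in I_{v,i}$;
- *reads* the secret used in $B_{v,i}$ if position $i$ is active and $y\in I_{v,i-1}$.

Because the intervals are nested, we have two facts.

**(F1)** For $\ell\ge2$, a query that confirms $(u,\ell)$, or reads one of its secrets, also confirms $(u,\ell-1)$.

**(F2)** If $u$ is not a leaf, a query that reads $s(u,\ell,v)$ confirms all of $(v,1),\dots,(v,h)$.

Consider a run and a step $\tau$. Suppose a cell is confirmed at some step $\theta\ge\tau$, and take the first such step. The cell is *recalled from $\tau$* if at least one of its secrets is not read during $[\tau,\theta)$. Informally, the algorithm has used the cell without recomputing it.

**Lemma 2.** *Consider a deterministic algorithm with $S$ bits that makes at most $nL^{k+1}$ queries. With probability greater than $2/3$ over the secrets, both of the following hold:*

*(i) for every $\tau$, at most $dh/2$ cells are recalled from $\tau$;*

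*(ii) no cell is recalled from step $1$.*

Say that an interval $J$ of steps *sweeps* $u$ if, for some $\ell$, every secret of $(u,\ell)$ is read during $J$.

**Lemma 3.** *Suppose a run has property (i). If $J$ sweeps a principal node $u$ of height $j$, then $J$ contains at least $(dh/2)^j$ queries at nodes of $C(u)$ and their descendants.*

The proofs of Lemmas 1–3 are in the Appendix.

**Proof of Theorem 1:** Suppose the algorithm makes at most $T<h(dh/2)^k$ evaluations. Fix its randomness so that it succeeds on at least $2/3$ of the choices of secrets.

Fix $v\in C(o)$. When the algorithm is about to write the share of $v$, let it instead evaluate $F_v$ at that share and stop. The modified algorithm makes at most $T+1\le nL^{k+1}$ queries. By Lemma 2, some successful run has properties (i) and (ii).

By Lemma 1, the last query of this run is within distance $1$ of $c_{v,2h}$. It lies in $I_{v,2h}$, so it confirms $(o,1),\dots,(o,h)$. Let $\theta_\ell$ be the first step that confirms $(o,\ell)$, and put $\theta_0=1$. By (F1), these times are nondecreasing and no secret of $(o,\ell)$ is read before $\theta_{\ell-1}$. By (ii), all its secrets are read before $\theta_\ell$.

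Thus each of the $h$ disjoint intervals $[\theta_{\ell-1},\theta_\ell)$ sweeps $o$, and none contains the last query. Lemma 3 gives $T\ge h(dh/2)^k$, a contradiction. Finally, (2) and $\log Q\le6\Lambda$ give

$$h(dh/2)^k\ge n(h/16)^{k+1}\ge n\left(\frac{L}{1536\,k\Lambda}\right)^{k+1}.\qquad\square$$

**Remark 1.** The proof uses only one share of the output, so the bound applies to computing that share alone. The relaxation solution is already integral. Improving the repair stage of a method such as that of [1] therefore cannot avoid the bound.

## 4. Matching algorithms

### 4.1. Nested bisection for the integer problem

Under Assumption 2, scale the costs by $\gamma$. For $0\le x\le D$, let $V_v(x)$ be the optimal cost of the subtree of $v$, including $F_v$, when $x_v=x$. Write $\Delta V(x)=V(x)-V(x-1)$. For an integer price $\lambda$, define

$$\phi_v(\lambda)=|\{1\le x\le D:\Delta V_v(x)\le\lambda\}|,\qquad \chi_v(\lambda)=|\{1\le x\le D:\Delta F_v(x)\le\lambda\}|,$$

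and let $Y_v=\sum_{w\in\mathrm{ch}(v)}\phi_w$. For a leaf, $\phi_v=\chi_v$. We show below that for any other agent

$$\phi_v(\lambda)=\max_{\mu\in\mathbb Z}\min\{Y_v(\mu),\ \chi_v(\lambda-\mu)\}.\tag{7}$$

> **Algorithm 1** Nested bisection.
>
> **Initialization:** Start at $u=o$ with $x_u=D$. Recompute each value of $\phi_v$ by bisection, using (7), whenever it is needed.
>
> **Update** at a non-leaf $u$:
> 1. If $x_u=0$, give every descendant zero and return.
> 2. Find by bisection the least integer $\mu$ with $Y_u(\mu)\ge x_u$. Set $r=x_u-Y_u(\mu-1)$.
> 3. For each child $v$ in turn, let $e=\min\{r,\phi_v(\mu)-\phi_v(\mu-1)\}$. Output $x_v=\phi_v(\mu-1)+e$, subtract $e$ from $r$, and recurse at $v$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 solves (1) on every tree of depth at most $k\le n$. It uses $\mathcal O(k)$ words and at most $n(CL)^{k+1}$ evaluations, for an absolute constant $C$.*

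**Proof:** Suppose inductively that the functions $V_w$, $w\in\mathrm{ch}(v)$, are convex. An optimal division of $x$ units among the children takes their $x$ smallest marginal costs, which is what steps 2 and 3 do. Let $\nu(x)$ be the $x$-th smallest of these marginal costs. Then $\Delta V_v(x)=\Delta F_v(x)+\nu(x)$, so $V_v$ is convex.

We have $\Delta V_v(x)\le\lambda$ exactly when some integer $\mu$ satisfies $\nu(x)\le\mu$ and $\Delta F_v(x)\le\lambda-\mu$. These conditions say that $x\le Y_v(\mu)$ and $x\le\chi_v(\lambda-\mu)$. This proves (7), and shows that it suffices to consider $|\mu|\le2kD^7$.

The first term in (7) is nondecreasing in $\mu$ and the second is nonincreasing. Bisection for their crossing finds the maximum in $\mathcal O(L)$ trials. A value of $\chi_v$ costs $\mathcal O(L)$ evaluations. By induction, a value of $\phi_v$ at height $j$ costs $(\mathcal O(L))^{j+1}$ evaluations per node of the subtree.

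The update at a node $u$ uses $\mathcal O(L)$ values of each child's $\phi_v$. Summing over the levels gives a geometric series bounded by $n(CL)^{k+1}$. Each open recursive call holds $\mathcal O(1)$ words. $\square$

### 4.2. Recursive dissection for the relaxation

With more memory, the exponent can be reduced on every tree. Fix an integer $0\le k\le\log n$ and let $q=\lceil n^{1/(k+1)}\rceil$. Identify each agent with the edge to its parent. For a connected set $U$ of edges, let $\mathcal L(U)$ be the space of vectors that are supported on $U$ and satisfy (1c) with $x_o=0$. For a single edge this space is $\{0\}$.

**Lemma 4.** *If $i\ge1$ and $|U|\le q^i$, then $U$ can be partitioned into connected sets $U_1,\dots,U_r$ of size at most $q^{i-1}$ such that $\bigoplus_a\mathcal L(U_a)$ has codimension at most $4q$ in $\mathcal L(U)$.*

Let the columns of $E$ be an orthonormal basis of the orthogonal complement of $\bigoplus_a\mathcal L(U_a)$ in $\mathcal L(U)$. The partition and $E$ are determined by the tree. The following procedure approximates the minimizer $X_U(x)$ of $\Phi_U=\sum_{v\in U}F_v$ over $x+\mathcal L(U)$.

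> **Algorithm 2** $\mathrm{Solve}(i,U,x)$.
>
> **Initialization:** If $i=0$, emit $x$ and return. Otherwise set $\xi=0$.
>
> **Update:**
> 1. Repeat $R$ times. Run $\mathrm{Solve}(i-1,U_a,(x+E\xi)|_{U_a})$ for each $a$ in turn. As the entries $\tilde x_v$ are emitted, evaluate $F_v'(\tilde x_v)$ and accumulate $E^{\mathsf T}\nabla\Phi_U(\tilde x)$. Then subtract this vector from $\xi$.
> 2. Run the same calls once more, and emit their entries to the caller.

The outermost call has $i=k+1$, the set of all agents, and a fixed feasible vector. The vectors $x$ and $\tilde x$ are never stored, since each entry is determined by the vectors $\xi$ of the open calls.

**Theorem 3.** *Under Assumption 1, for $0\le k\le\log n$ and a suitable $R=\mathcal O(L)$, Algorithm 2 solves the relaxation on every tree. It uses $\mathcal O((k+1)n^{1/(k+1)})$ words and at most $n(CL)^{k+1}$ evaluations, for an absolute constant $C$.*

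**Proof:** Let $X,X'$ minimize $\Phi_U$ over the translates by $x,x'$ of one linear subspace. Both gradients are orthogonal to that subspace. Hence

$$\tfrac12\|X-X'\|^2\le\langle\nabla\Phi_U(X)-\nabla\Phi_U(X'),\,x-x'\rangle\le\tfrac32\|X-X'\|\,\|x-x'\|,$$

which gives

$$\|X-X'\|\le3\|x-x'\|.\tag{8}$$

Let $G(\xi)$ be the minimum of $\Phi_U$ over $x+E\xi+\bigoplus_a\mathcal L(U_a)$, and let $\xi^*$ minimize $G$. The gradient of $G$ is $E^{\mathsf T}\nabla\Phi_U$, evaluated at the inner minimizer. Its Hessian is a Schur complement of a symmetric matrix with spectrum in $[1/2,3/2]$, so its spectrum lies in the same interval. Thus $\xi\mapsto\xi-\nabla G(\xi)$ is a contraction with factor $1/2$.

*Accuracy.* Put $\varepsilon_i=16^{i-k-1}/\sqrt n$. We show by induction that a call at level $i$ has Euclidean error at most $\varepsilon_i\sqrt{|U|}$. Level zero is exact.

At level $i\ge1$, the subcalls have combined error at most $\eta=\varepsilon_{i-1}\sqrt{|U|}\le1/16$. Accumulate on a grid fine enough to add error at most $\eta/2$. Each computed gradient then has error at most $2\eta$. After $t$ iterations,

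$$\|\xi-\xi^*\|\le2^{-t}\|\xi^*\|+4\eta.\tag{9}$$

If $2^{-R}\|\xi^*\|\le\eta$, then (8) bounds the output error by $3\cdot5\eta+\eta=16\eta$, as required. At the outermost call the error is at most $1$.

*Size of the numbers.* Let $x^*$ be the relaxation solution, so that $X_U(x^*|_U)=x^*|_U$. Suppose a call has $\|x-x^*|_U\|\le W$, where $W\ge1$. By (8), $\|\xi^*\|\le\|X_U(x)-x\|\le4W$. By (9), every iterate has norm at most $9W$. The subcalls therefore satisfy the same hypothesis with $10W$ in place of $W$.

Initially we may take $W=\sqrt nD$. Since $k\le\log n$ and $D\ge n$, all magnitudes and inverse precisions are $D^{\mathcal O(1)}$. So $R=\mathcal O(L)$ suffices, and each of the $k+1$ open calls of positive level holds $\mathcal O(q)$ words.

*Evaluations.* The number $N_i$ of evaluations per agent satisfies $N_0=0$ and $N_i=(R+1)N_{i-1}+R$. Hence $N_{k+1}<(R+1)^{k+1}$. $\square$

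## 5. Trade-off examples

### 5.1. Polynomial memory

Theorems 1–3 determine the exponent of $\log D$ in the following ranges.

**Corollary 1.** *For each fixed $k\ge1$ there is a constant $C_k$ with the following property. Let $n\ge C_k$ and $L\ge C_k\log n$. The optimal worst-case number of evaluations with $m$ words lies between*

$$\frac{nL^{k+1}}{C_k\log^{k+1}(nL)}\qquad\text{and}\qquad C_k\,nL^{k+1}$$

*in each of these cases:*

*(a) the relaxation under Assumption 1, over all trees, with $C_kn^{1/(k+1)}\le m\le n^{1/k}/C_k$;*

*(b) the integer problem under Assumption 2, over trees of depth at most $k$, with $C_k\le m\le n^{1/k}/C_k$.*

**Table 1.** Case (a), ignoring powers of $\log(nL)$.

| Words of memory | $n^{0.6}$ | $n^{0.4}$ | $n^{0.3}$ | $n^{0.22}$ |
|---|---|---|---|---|
| Evaluations | $nL^2$ | $nL^3$ | $nL^4$ | $nL^5$ |

### 5.2. Subpolynomial memory

**Corollary 2.** *Let $n$ be large, $D=2^n$ and $\log^3n\le m\le\sqrt n$. With $m$ words, the relaxation under Assumption 1 takes $n^{\Theta(\log n/\log m)}$ evaluations in the worst case over all trees. The lower bound also holds for the integer problem. In particular, no algorithm with $n^{o(1)}$ words solves either problem on all trees with $\mathrm{poly}(n,\log D)$ evaluations.*

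**Proof:** For the lower bound, take $k=\lfloor\log n/(2\log m)\rfloor\ge1$. Then $n^{1/k}\ge m^2$, $L=n$ and $k\Lambda=\mathcal O(\log^3n)$. Theorem 1 applies for large $n$ and gives at least $n^{(k+1)/2}$ evaluations.

For the upper bound, take $k=\lceil2\log n/\log m\rceil$ in Theorem 3. The memory used is $\mathcal O(\sqrt m\log n)$ words, which is at most $m$ for large $n$. $\square$

## 6. Conclusions

Extending the price bisection of [1] to a hierarchy costs a factor $\log D$ per level. For fixed depth $k$ and $\log D\gg\log n$, no algorithm with $o(n^{1/k})$ words can improve on this by more than a power of $\log(n\log D)$. On arbitrary trees, a polynomial number of evaluations requires polynomially many words, even for nearly quadratic costs.

Two questions remain open. Theorem 1 gives no superlinear bound when $D$ is polynomial in $n$, and it would be useful to know the correct logarithmic factors in that range. It is also open here whether Theorem 3 extends to integer shares and active state constraints.

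## Appendix

**Proof of Lemma 1:** By (6), $|B_{v,i}''|\le128b^2Q/K=1/4$. Each bump is supported where all earlier bumps of the same agent are linear. So at any point at most one bump has a nonzero second derivative, and every cost has second derivative in $[1/2,5/4]$.

All bumps vanish for $|y|\ge\rho_0$, and $\rho_0\le x_v^0\le D$. Hence $|F_v'(0)|\le D$. The pieces of $\psi$ are integer polynomials of degree at most six, and every scale divides $\rho_0$. Thus $\gamma F_v$ is integral at the integers. Since $\gamma\le D^5$ and $|F_v|\le D^2$ on $[0,D]$, Assumption 2 holds.

Call a vector on a subtree *balanced at price $p$* if it satisfies the equality constraints and the derivatives of the costs sum to $p$ along every path from the top node to a leaf.

*Claim.* Let $v$ be a principal agent of height $j$. If $p\in b^j\mathbb Z$ and $|p|\le\rho_{(j+1)h}$, then $\mathcal M_v$ has an integer vector balanced at $p$, with $y_v=c_{v,h}+p$ and all leaf entries in $[-\rho_0,\rho_0]$.

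If $j=0$, the point $y_v=c_{v,h}+p$ lies in $I_{v,h}\subseteq[-\rho_0,\rho_0]$. There $g_v'(y_v)=y_v+\sum_{i\le h}a_{v,i}=y_v-c_{v,h}=p$.

Now let $j\ge1$. For $w\in C(v)$ put $A_w=\sum_{i>h}a_{w,i}$, and let $A=\sum_wA_w$. By (4)–(6),

$$c_{v,h}=-A/b,\qquad c_{w,2h}=c_{w,h}+(b-1)A/b^2-A_w.$$

Each $A_w$ is a multiple of $b^{k+2}$ and satisfies $0\le A_w\le8b^2Q\rho_{jh}/K=\rho_{jh}/64$. Set

$$\lambda=p/b+(b-1)A/b^2.$$

Both $\lambda-A_w$ and $-\lambda$ lie in $b^{j-1}\mathbb Z$ and have absolute value at most $\rho_{jh}$. The induction hypothesis therefore applies to $\mathcal M_w$ at both prices.

On the subtree of $w$, use the vector balanced at $\lambda-A_w$. Its top entry is

$$y_w=c_{w,h}+\lambda-A_w=c_{w,2h}+p/b\in I_{w,2h}.$$

Hence $f_w'(y_w)=g_w'(y_w)+A_w$, and with top cost $f_w$ this subtree is balanced at $\lambda$.

On the twin's subtree, use the negative of the vector balanced at $-\lambda$. It is balanced at $\lambda$ for the reflected costs, and its top entry is $-c_{w,h}+\lambda$. Summing over all children gives

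$$y_v=b\lambda-A=p-A/b=c_{v,h}+p,\qquad g_v'(y_v)+\lambda=(1-1/b)(p-A/b)+\lambda=p.$$

This proves the claim.

At the root, define $A_w$ and $A$ in the same way, and repeat the construction with $\lambda=A/b$. Since $\beta_o=b$, we get $y_w=c_{w,2h}$ for $w\in C(o)$. The entries of all children sum to $b\lambda-A=0$.

The vector $x^0+y$ is thus integral and satisfies (1c). Its leaf entries are nonnegative, so it satisfies (1b). Regard the objective as a function of the leaf shares. It is strictly convex, and all its partial derivatives at this vector equal $\lambda$. So the vector is the unique minimizer subject to (1c) alone. This also completes the verification of Assumption 1. $\square$

**Proof of Lemma 2:** Put $T_0=nL^{k+1}$, so that $MT_0\le\sqrt Q/4$. Suppose at least $P$ cells are recalled from $\tau$, and choose $P$ of them. In each, mark one secret that is not read from step $\tau$ up to, but excluding, the first confirmation of the cell at or after $\tau$. Record

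- $\tau$ and the state at the start of step $\tau$;
- the index of each marked secret, and the step of that first confirmation;
- the values of all unmarked secrets.

We show that this record determines the marked secrets. Simulate the algorithm from step $\tau$. Suppose the simulation has correctly reached a query $(v,y)$, where $v$ has height $j$.

First consider each chosen cell whose recorded step is the current one. It belongs to a unique position $i$ of $v$, and $y\in I_{v,i}\subseteq I_{v,i-1}$. By (5), $c_{v,i}$ is the multiple of $4\rho_{jh+i}$ nearest to $y$, and $c_{v,i-1}$ is found in the same way. This gives $z_{v,i}$. The marked secret is the only unknown in this linear form and has a nonzero coefficient, so we recover it.

Next we compute the answer to the query. If $y\notin I_{v,0}$, no bump contributes. Otherwise go through $i=1,2,\dots$ for as long as $y\in I_{v,i-1}$, and do two things.

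1. If position $i$ is active, its secret is read now. It is unmarked or already recovered, because a marked secret is not read before its recorded step. So we can evaluate $B_{v,i}$ and its derivatives at $y$.
2. Decide whether $y\in I_{v,i}$. If the cell of position $i$ still has an unrecovered secret, its first confirmation comes later, so $y\notin I_{v,i}$. Otherwise compute $c_{v,i}$ and test directly.

Once $y$ falls outside an interval, all later bumps vanish near $y$. We thus obtain the answer and the next state. Continuing in this way recovers every marked secret.

There are at most $T_02^S(MT_0)^PQ^{M-P}$ records and $Q^M$ choices of secrets. Take $P=\lceil dh/2\rceil\ge4$. Then (i) fails with probability at most

$$T_02^S\left(\frac{MT_0}{Q}\right)^P\le4^{-P-1}\,2^SQ^{-(P-1)/2}<\frac1{10},$$

by (3) and $(P-1)/2\ge dh/8$.

For (ii), take $P=1$ and $\tau=1$. Neither $\tau$ nor the state needs to be recorded, so the failure probability is at most $MT_0/Q<1/10$. $\square$

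**Proof of Lemma 3:** We use induction on $j$. Reading a secret in a cell of a leaf takes a query at that leaf, which proves the case $j=0$.

Let $j\ge1$, and let $J$ start at step $\tau$. By (F2), all $dh$ cells $(v,\ell)$ with $v\in C(u)$ are confirmed during $J$. Let $\theta(v,\ell)$ be the first step of $J$ that confirms $(v,\ell)$, and put $\theta(v,0)=\tau$. By (F1), these times are nondecreasing in $\ell$.

By (i), at least $dh/2$ of these cells are not recalled from $\tau$. All secrets of such a cell $(v,\ell)$ are read during $[\tau,\theta(v,\ell))$. By (F1), none of these readings precedes $\theta(v,\ell-1)$. So the interval

$$[\theta(v,\ell-1),\theta(v,\ell))\subseteq J$$

sweeps $v$. By induction it contains at least $(dh/2)^{j-1}$ queries in the subtree of $v$.

For the same $v$ these intervals are disjoint, and for different $v$ the subtrees are disjoint. No query is counted twice, and the total is at least $(dh/2)^j$. $\square$

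**Proof of Lemma 4:** Put $t=\lceil q^{i-1}/2\rceil$ and process the vertices of the tree $U$ from the bottom up. Each child passes up fewer than $t$ unassigned edges. Together with the edge to that child, they form a connected bundle of at most $t$ edges. At each vertex, merge these bundles one at a time, and cut off a part whenever the merged size reaches $t$. Any edges left at the top form one last part.

Every part is connected and has at most $2t-1\le q^{i-1}$ edges. The number of parts is $r\le|U|/t+1\le2q+1$.

Form the bipartite incidence graph between the parts and the vertices that lie in at least two parts. It is a forest. If it has $e$ edges and $s$ shared vertices, then $2s\le e\le r+s-1$. Hence $e\le2(r-1)\le4q$.

Let $z\in\mathcal L(U)$. Its restriction to a part automatically satisfies the equality constraint at every vertex of that part that is not shared. So $z$ lies in $\bigoplus_a\mathcal L(U_a)$ as soon as one linear condition holds for each of the $e$ incidences. The codimension is at most $4q$. $\square$
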